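# Flying a Non-Axisymmetric Rocket as an Exact Point Mass: A Roll-Governed Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The center of mass of a rocket with a gimbaled engine is a non-minimum phase output: imposing its acceleration makes the vehicle topple. This paper determines when the roll torque removes this limitation. We consider a rigid body with constant mass properties, no aerodynamic loads, ideal actuators, and a gimbal point on a principal axis. If the two transverse moments of inertia differ, by any amount, then all but at most three points of that axis can be driven exactly as a point mass, without preview and for unlimited time. These include the center of mass and the gimbal point. For bounded, rate-limited thrust commands that stay away from zero, a roll governor with bounded but possibly large torque keeps the axis within any prescribed angle of the command, from an open set of initial states. If the two moments are equal and the commands range over a convex set with nonempty interior, no causal roll law does so with bounded angular velocity, for any point of the axis other than the Huygens center. For prolate vehicles near upright and slow commands, the required roll rate lies between two sleeping-top speeds. As a consequence, a non-axisymmetric vehicle can fly every point-mass landing with such thrust commands exactly, from suitable initial states and under any gimbal angle limit.

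## 1 Introduction

Powered-descent guidance is best understood for a point mass, for which glideslope and thrust constraints lead to a convex program [1]. A rocket, however, tilts its engine both to accelerate sideways and to control its attitude. If the acceleration of the center of mass is imposed, the attitude behaves as an inverted pendulum [2]. Unstable zero dynamics of this kind obstruct the causal tracking of arbitrary references [3,4]. Recent work continues to treat them as an intrinsic limitation of thrust-vectored vehicles [5,6].

The known remedies change the task. Stable inversion requires the future of the reference [7]. Path following gives up its timing [8], and vibrational feedback relocates the zeros only of an averaged system [9]. Alternatively, the output can be moved to the Huygens center of oscillation [10,11]. Santos et al. [12] follow the last route to land a rocket inside a glideslope cone, with a path governor based on a control barrier function (CBF). Their construction requires an axisymmetric vehicle whose spin is suppressed by an auxiliary system. It protects the Huygens center, and the feasibility of the governor depends on the attitude error.

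We ask whether that auxiliary system can be used to keep the task unchanged. Linear theory suggests that it cannot, because the roll torque has no first-order effect on the tilt at hover. In mechanical terms, a heavy top must be balanced by twisting it about its own axis, while gravity changes unpredictably. Tops and 3D pendulums have been stabilized with two or three torques [13,14]. The closest single-torque result known to us is the One-Wheel Cubli [15], which also relies on unequal moments of inertia. Its torque is transverse, however, so that the tilt is linearly controllable.

We show that the answer is decided by axial symmetry. The contributions are the following.

(i) For unequal transverse moments, a roll governor keeps the attitude close to the thrust direction under all bounded, rate-limited commands that stay away from free fall, from an open set of initial states. If the commanded direction varies slowly, any compact set of non-inverted initial states is allowed, and an input-to-state stability estimate holds (Theorem 1).

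(ii) For equal moments, no causal roll law achieves this with bounded angular velocity for any point of the axis other than the Huygens center. This holds from every initial state, for arbitrarily slow and smooth commands in any convex set with nonempty interior (Theorem 2). The control point of [12] is thus forced for the vehicles considered there.

(iii) For prolate vehicles near upright, the roll rate needed under slow commands is bounded from both sides. Above the upper bound, an arbitrarily small roll torque suffices (Theorem 3).

The consequences for landing are stated in Theorem 4. The proofs use several classical ideas: the Goh transformation [16], sampled descent of a nonsmooth Lyapunov function [17], dissipation-induced instability [18], a Chetaev function [19], and controllability under recurrent drift [20]. The main new ingredient is Lemma 2. No experiments are reported.

### 1.1 Notation

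The canonical basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $\mathbf S(\mathbf x)\mathbf y=\mathbf x\times\mathbf y$. The first two components of $\mathbf x\in\mathbb R^3$ form $\mathbf x_\perp\in\mathbb R^2$. The matrix $\mathbf K=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ generates the planar rotations. Bounds on derivatives of Lipschitz functions hold almost everywhere. The letters $c$ and $C$ denote positive constants whose values may change between occurrences.

## 2 Problem Formulation and Preliminaries

### 2.1 Mathematical model

We use the frames of [12]: gravity is $g\mathbf e_3$, and the longitudinal axis $\mathbf r=\mathbf R\mathbf e_3$ points aft. Let $\mathbf p$ be the center of mass, $\mathbf R\in\mathrm{SO}(3)$ the attitude, and $\boldsymbol\omega$ the body angular velocity. The inputs are the body-frame thrust $\mathbf u$, applied at $\ell\mathbf e_3$ with $\ell>0$, and the roll torque $\tau$. The equations of motion are

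$$
m\ddot{\mathbf p}=mg\mathbf e_3+\mathbf R\mathbf u,\qquad
\dot{\mathbf R}=\mathbf R\mathbf S(\boldsymbol\omega),\qquad
\mathbf J\dot{\boldsymbol\omega}+\boldsymbol\omega\times\mathbf J\boldsymbol\omega=\ell\,\mathbf e_3\times\mathbf u+\tau\mathbf e_3. \tag{1}
$$

**Assumption 1.** The parameters $m$, $\ell$ and $\mathbf J=\mathrm{diag}(J_1,J_2,J_3)\succ0$ are constant, and $J_3<J_1+J_2$.

The inequality holds for every three-dimensional body. The vehicle is *axisymmetric* if $J_1=J_2$.

### 2.2 Control-oriented model

Consider the control point $\mathbf p_\sigma=\mathbf p-\sigma\mathbf r$, with $\sigma\in\mathbb R$. Its effective inertia is $\mathbf J_\sigma=\mathrm{diag}(j_1,j_2,j_3)$, where

$$
j_1=J_1-m\ell\sigma,\qquad j_2=J_2-m\ell\sigma,\qquad j_3=J_3 .
$$

The Huygens center of an axisymmetric vehicle is the point with $j_1=j_2=0$.

**Definition 1 (Regular point).** The control point is *regular* if $j_1j_2(j_1+j_2-j_3)\neq0$.

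At most three points are not regular. The center of mass ($\sigma=0$) and the gimbal point ($\sigma=-\ell$) are always regular.

We wish to impose the point-mass dynamics

$$
\ddot{\mathbf p}_\sigma=g\mathbf e_3-\boldsymbol\xi, \tag{2}
$$

where $-\boldsymbol\xi\neq\mathbf 0$ is the commanded thrust acceleration. Define

$$
\mathbf n=\boldsymbol\xi/\|\boldsymbol\xi\|,\qquad \mu=m\ell\|\boldsymbol\xi\|,\qquad \boldsymbol\Gamma=\mu\,\mathbf n\times\mathbf r,
$$

and let $\varphi\in[0,\pi]$ be the angle between $\mathbf r$ and $\mathbf n$.

**Lemma 1.** *Let $j_1j_2\ne0$. Then (2) holds if and only if*

$$
\mathbf u=-m\mathbf R^{\mathsf T}\boldsymbol\xi+m\sigma\big(\dot{\boldsymbol\omega}\times\mathbf e_3+\boldsymbol\omega\times(\boldsymbol\omega\times\mathbf e_3)\big), \tag{3}
$$

*where $\dot{\boldsymbol\omega}$ is determined by*

$$
\mathbf J_\sigma\dot{\boldsymbol\omega}+\boldsymbol\omega\times\mathbf J_\sigma\boldsymbol\omega=\mathbf R^{\mathsf T}\boldsymbol\Gamma+\tau\mathbf e_3 . \tag{4}
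$$

**PROOF.** The bracket in (3) equals $\mathbf R^{\mathsf T}\ddot{\mathbf r}$, so (2) is equivalent to (3). The cross product of $\mathbf e_3$ with this bracket is $\boldsymbol\Pi\dot{\boldsymbol\omega}+\boldsymbol\omega\times\boldsymbol\Pi\boldsymbol\omega$, where $\boldsymbol\Pi=\mathrm{diag}(1,1,0)$. Hence, under (3), the last equation in (1) is equivalent to (4). Since $\mathbf J_\sigma$ is invertible, (3) is a static feedback. ∎

Equation (4) describes a heavy top in the time-varying gravity field $\boldsymbol\xi$. For $\sigma=0$, the thrust is $\mathbf R\mathbf u=-m\boldsymbol\xi$ and $\varphi$ is the gimbal angle.

### 2.3 Problem statement and solution strategy

Fix a nonempty compact set $\mathcal U\subset\mathbb R^3\setminus\{\mathbf 0\}$ and a rate bound $L>0$. The set $\mathcal U$ can encode minimum thrust, maximum thrust and pointing limits. Let $\xi_{\min}$, $\mu_{\min}$ and $\mu_{\max}$ denote the corresponding extrema of $\|\boldsymbol\xi\|$ and $\mu$ over $\mathcal U$.

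A *command* is an $L$-Lipschitz function $\boldsymbol\xi:[0,\infty)\to\mathcal U$. A *roll law* is any rule for which $\tau$ on $[0,t]$ depends only on the initial state and on $\boldsymbol\xi$ on $[0,t]$. It may be dynamic, time-varying or discontinuous.

**Problem 1 (Exact point-mass flight).** Given $\theta\in(0,\pi)$, find a roll law, a nonempty set $\mathcal X$ of initial conditions $(\mathbf R(0),\boldsymbol\omega(0),\boldsymbol\xi(0))$, and a constant $\bar\omega$ such that the solutions of (4) satisfy

$$
\varphi(t)\le\theta,\qquad\|\boldsymbol\omega(t)\|\le\bar\omega\qquad\text{for all }t\ge0, \tag{5}
$$

for every initial condition in $\mathcal X$ and every command.

We are also interested in the input-to-state stability estimate

$$
\varphi(t)+\|\boldsymbol\omega_\perp(t)\|\le Ce^{-ct}\big(\varphi(0)+\|\boldsymbol\omega_\perp(0)\|\big)+C\sup_{[0,t]}\|\dot{\mathbf n}\| . \tag{6}
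$$

Section 3 solves Problem 1 by treating the roll angle as an input. Section 4 establishes the limits of any solution, and Section 5 applies the results to landing.

## 3 Roll-Governed Thrust Vectoring

### 3.1 The roll angle as a virtual input

Let

$$
\mathbf D=\mathrm{diag}(j_1,j_2),\qquad
\mathbf A=\begin{bmatrix}0&\alpha\\-\beta&0\end{bmatrix},\qquad
\alpha=\frac{j_2-j_3}{j_1},\qquad\beta=\frac{j_1-j_3}{j_2}.
$$

Then (4) reads

$$
\dot{\boldsymbol\omega}_\perp=\omega_3\mathbf A\boldsymbol\omega_\perp+\mathbf D^{-1}(\mathbf R^{\mathsf T}\boldsymbol\Gamma)_\perp,\qquad
\tau=j_3\dot\omega_3+(j_2-j_1)\omega_1\omega_2 . \tag{7}
$$

By the second equation, $\tau$ can impose any sufficiently smooth history of the roll angle $\psi(t)=\int_0^t\omega_3$. To eliminate $\omega_3$ from the first, define

$$
\mathbf w=e^{-\psi\mathbf A}\boldsymbol\omega_\perp,\qquad
\mathbf E=\mathbf R[\mathbf e_1\ \mathbf e_2]e^{-\psi\mathbf K},\qquad
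\boldsymbol\Omega=\mathbf R[\mathbf e_1\ \mathbf e_2]\boldsymbol\omega_\perp .
$$

The columns of $\mathbf E$ form a non-rolling orthonormal basis of the plane orthogonal to $\mathbf r$. Differentiation gives

$$
\boldsymbol\Omega=\mathbf E\mathbf P(\psi)\mathbf w,\qquad
\dot{\mathbf r}=\boldsymbol\Omega\times\mathbf r,\qquad
\dot{\mathbf E}=\mathbf S(\boldsymbol\Omega)\mathbf E,\qquad
\dot{\mathbf w}=\mathbf Q(\psi)\mathbf E^{\mathsf T}\boldsymbol\Gamma, \tag{8}
$$

where

$$
\mathbf P(\psi)=e^{\psi\mathbf K}e^{\psi\mathbf A},\qquad
\mathbf Q(\psi)=e^{-\psi\mathbf A}\mathbf D^{-1}e^{-\psi\mathbf K}.
$$

The roll rate does not appear in (8), so $\psi$ can be changed quickly with little effect on $(\mathbf r,\mathbf E,\mathbf w)$. The next lemma shows that this single scalar acts independently on the axis $\mathbf r$ and on the magnitude of $\mathbf w$.

**Lemma 2.** *Let $J_1\neq J_2$ and let the control point be regular. There are a finite set $\Psi\subset\mathbb R$ and a constant $c_0>0$ such that*

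$$
\min_{\psi\in\Psi}\big[\mathbf a^{\mathsf T}\mathbf P(\psi)\mathbf w+\mathbf b^{\mathsf T}\mathbf Q(\psi)\mathbf f\big]\le-c_0\big(\|\mathbf a\|\|\mathbf w\|+\|\mathbf b\|\|\mathbf f\|\big) \tag{9}
$$

*for all $\mathbf a,\mathbf w,\mathbf b,\mathbf f\in\mathbb R^2$ with $\mathbf b$ and $\mathbf w$ linearly dependent.*

**PROOF.** See Appendix A. ∎

### 3.2 Roll governor

Given parameters $\Lambda\ge1$ and $M\ge0$, let

$$
\mathbf d=\mathbf r-\mathbf n,\qquad s=\|\mathbf d\|=2\sin(\varphi/2),\qquad z=\big|\|\mathbf w\|-M\big|.
$$

Consider the candidate Lyapunov function and its partial derivatives,

$$
V=\Lambda^2s^2-sz+z^2,\qquad V_s=2\Lambda^2s-z,\qquad V_z=2z-s .
$$

For some $c_2>0$, they satisfy

$$
V\ge(\Lambda^2-\tfrac14)s^2,\qquad V\ge\tfrac34z^2,\qquad |V_s|\,z+|V_z|\,s\ge c_2V. \tag{10}
$$

The last inequality holds because both sides are continuous, homogeneous of degree two, and vanish only at $s=z=0$.

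**Algorithm 1 (Roll governor with period $h\le1$).** At each time $t_k=kh$:

1. Set $\hat{\mathbf d}=\mathbf d/s$, or any unit vector orthogonal to $\mathbf r$ if $s=0$. Set $\hat{\mathbf w}=\mathbf w/\|\mathbf w\|$, or any unit vector if $\mathbf w=\mathbf 0$. Set $\varsigma=1$ if $\|\mathbf w\|\ge M$, and $\varsigma=-1$ otherwise.
2. Select $\psi_k\in\Psi$ attaining the minimum in (9), with
$$
\mathbf a=V_s\,\mathbf E^{\mathsf T}(\mathbf r\times\hat{\mathbf d}),\qquad \mathbf b=\varsigma V_z\hat{\mathbf w},\qquad \mathbf f=\mathbf E^{\mathsf T}\boldsymbol\Gamma .
$$
3. Using the torque in (7), steer $(\psi,\dot\psi)$ to $(\psi_k,0)$ along a cubic polynomial in time $h^2$. Hold $\psi=\psi_k$ until $t_{k+1}$.

**Theorem 1.** *Let $J_1\ne J_2$ and let the control point be regular. Let $\mathcal U$, $L$ and $\theta\in(0,\pi)$ be arbitrary.*

*(i) There are $M>0$ and $h>0$ for which Algorithm 1, with $\Lambda=1$, solves Problem 1 with bounded $\tau$ and $\mathbf u$. The set $\mathcal X$ is open and contains every initial condition with $\varphi=0$, $\omega_3=0$ and $\|\boldsymbol\omega_\perp\|=M$.*

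*(ii) For every compact set $\mathcal X$ of initial conditions with $\varphi<\theta$, there are $\Lambda$, $h$ and $\bar\nu>0$ with the following property. From $\mathcal X$, and for every command with $\|\dot{\mathbf n}\|\le\bar\nu$, Algorithm 1 with $M=0$ ensures (5) and (6), with bounded $\tau$ and $\mathbf u$.*

**PROOF.** Let $s_\theta=2\sin(\theta/2)$ and $V^+=(\Lambda^2-\frac14)s_\theta^2$. All estimates are made while $V\le V^+$, and we show that this level is never reached. In that region, $\varphi\le\theta$ and $\mathbf w$ is bounded, by (10). The angle $\psi$ stays in a bounded interval independent of $h$. The constants $c$ and $C$ do not depend on $h$, $k$ or the command. We write $V_k=V(t_k)$.

*A smooth upper bound.* On $[t_k,t_{k+1}]$, freeze $\hat{\mathbf d}$, $\hat{\mathbf w}$ and $\varsigma$, and define

$$
\bar V=\Lambda^2\|\mathbf d\|^2-(\hat{\mathbf d}^{\mathsf T}\mathbf d)\,\bar z+z^2,\qquad
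\bar z=\begin{cases}\hat{\mathbf w}^{\mathsf T}\mathbf w,&M=0,\\ \varsigma(\|\mathbf w\|-M),&M>0.\end{cases}
$$

Then $\bar V\ge V$, with equality at $t_k$. At that time, the gradients of $\bar V$ with respect to $\mathbf d$ and $\mathbf w$ are $V_s\hat{\mathbf d}$ and $\mathbf b$. By (8) and $\boldsymbol\Gamma=\mu\,\mathbf r\times\mathbf d$,

$$
\dot{\bar V}=Y-(\nabla_{\mathbf d}\bar V)^{\mathsf T}\dot{\mathbf n},\qquad
Y=(\nabla_{\mathbf d}\bar V)^{\mathsf T}(\mathbf E\mathbf P\mathbf w\times\mathbf r)+\mu(\nabla_{\mathbf w}\bar V)^{\mathsf T}\mathbf Q\mathbf E^{\mathsf T}(\mathbf r\times\mathbf d).
$$

Let $Y_k$ be the value of $Y$ at the sampled state with $\psi=\psi_k$. It equals the minimum in (9). Since $\|\mathbf a\|=|V_s|\cos(\varphi/2)$ and $\|\mathbf f\|=\mu s\cos(\varphi/2)$, Lemma 2 gives

$$
Y_k\le-c_1\big(|V_s|\|\mathbf w\|+|V_z|\,s\big),\qquad c_1=c_0\cos(\theta/2)\min\{1,\mu_{\min}\}. \tag{11}
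$$

*(i)* We have $\|\dot{\mathbf n}\|\le L/\xi_{\min}$. Take $M=4+L/(c_1\xi_{\min})$ and $\mathcal X=\{V<V^+/2,\ |\omega_3|<1\}$, noting that $\mathbf w(0)=\boldsymbol\omega_\perp(0)$.

By (10), $z\le s_\theta\le2$, so $\|\mathbf w\|\ge M-2\ge z+L/(c_1\xi_{\min})$. In particular, $\bar V$ is smooth in the region considered. By (10) and (11),

$$
Y_k+|V_s|L/\xi_{\min}\le-c_1c_2V_k .
$$

The variables $\mathbf d,\mathbf w,\mathbf r,\mathbf E,\mu$ change by at most $Ch$ in one period. Hence $\dot{\bar V}\le C$ during the roll maneuver, and $\dot{\bar V}\le-c_1c_2V_k+Ch$ after it. For small $h$, integration gives

$$
V(t)\le V_k+Ch^2\ \text{ on }[t_k,t_{k+1}],\qquad V_{k+1}\le(1-ch)V_k+Ch^2 .
$$

If $h$ is small enough, induction yields $V_k\le V^+/2$ for all $k$ and $V(t)<V^+$ for all $t$.

*(ii)* Since $\max_{\mathcal X}s<s_\theta$, we can fix $\Lambda$ and $V^->0$ such that $\max_{\mathcal X}V\le V^-<V^+$. Let $x_k=\sqrt{V_k}$, and let $\nu_k$ be the supremum of $\|\dot{\mathbf n}\|$ over the $k$-th period.

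As $M=0$, the function $\sqrt V$ is comparable to $\|\mathbf d\|+\|\mathbf w\|$. Moreover,

$$
\|\dot{\mathbf d}\|+\|\dot{\mathbf w}\|\le C(\|\mathbf d\|+\|\mathbf w\|+\nu_k).
$$

Thus $(\mathbf d,\mathbf w)$ changes by at most $Ch(x_k+\nu_k)$ in one period. Now $Y$ is a quadratic form in $(\mathbf d,\mathbf w)$ whose coefficients, for fixed $\psi$, change by at most $Ch$. Hence $\dot{\bar V}\le C(x_k+\nu_k)^2$ during the maneuver and, after it,

$$
\dot{\bar V}\le-c_1c_2x_k^2+Cx_k\nu_k+Ch(x_k+\nu_k)^2 .
$$

For small $h$, integration and Young's inequality give

$$
V(t)\le V_k+Ch(V_k+\nu_k^2),\qquad V_{k+1}\le(1-ch)V_k+Ch\nu_k^2 . \tag{12}
$$

Choose $\bar\nu$ with $C\bar\nu^2\le cV^-$, and then take $h$ small. Induction yields $V_k\le V^-$ and $V(t)<V^+$. The first bound in (12) only uses $\dot{\mathbf n}$ up to time $t$, so iterating (12) gives

$$
V(t)\le Ce^{-ct}V(0)+C\sup_{[0,t]}\|\dot{\mathbf n}\|^2,
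$$

which implies (6).

In both cases, once $h$ is fixed, $\boldsymbol\omega_\perp=e^{\psi\mathbf A}\mathbf w$, $\dot\psi$ and $\ddot\psi$ are uniformly bounded. By (7) and (3), so are $\tau$ and $\mathbf u$. ∎

**Remark 1.** In (i), the vehicle carries a reserve of transverse angular velocity, which the governor redirects by rolling. This is how a small gimbal angle can follow a fast command. In (ii), the vehicle may start at rest, and the thrust magnitude may still vary at the full rate $L$.

## 4 Limits of Roll Governing

### 4.1 Axisymmetric vehicles

A fast symmetric top is stable, so one might expect spin alone to solve Problem 1. It does not. When $J_1=J_2$, the roll torque does no work on the tilt, whereas a slow command can extract energy from it.

**Theorem 2.** *Let $J_1=J_2$, let the control point differ from the Huygens center, and let $\mathcal U$ be convex with nonempty interior. Fix any $L>0$, $N\in\mathbb N$, $\theta\in(0,\pi)$ and $\bar\omega>0$. For every roll law and every initial condition, (5) is violated by some $\mathcal C^\infty$ command with $\|\boldsymbol\xi^{(i)}\|\le L$ for $1\le i\le N$.*

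**PROOF.** See Appendix B. ∎

Since roll laws may use the whole past of the command, knowledge of all its derivatives does not help. Together with Theorem 1, this gives the following characterization.

**Corollary 1.** *Let $\mathcal U$ be convex with nonempty interior. For a regular control point, and in particular for the center of mass and the gimbal point, Problem 1 is solvable if and only if $J_1\ne J_2$.*

### 4.2 Required roll rate

Algorithm 1 may roll very fast. The next result shows that a nonvanishing roll rate is unavoidable, which is why Theorem 1 does not contradict the linear theory at hover. It also shows that a large torque can be avoided for slow commands. Let $j_{\min}$ and $j_{\max}$ be the smaller and the larger of $j_1,j_2$.

**Theorem 3.** *Let $j_{\min}>0$ and $\varpi>0$.*

*(i) Let the command be constant, let $\theta<\pi/2$, and suppose that $j_3^2\varpi^2<4\mu j_{\min}\cos\theta$. Then every motion with $|\omega_3|\le\varpi$, $\boldsymbol\omega_\perp(0)=\mathbf 0$ and $\varphi(0)>0$ violates $\varphi\le\theta$.*

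*(ii) Let $J_1\neq J_2$, let $j_3\le j_{\min}$ (prolate case), and suppose that $j_3^2\varpi^2>4\mu_{\max}j_{\max}$. For every $\varepsilon>0$, there are a roll law and $\varepsilon_0>0$ with the following property. If $\omega_3(0)=\varpi$, $\varphi(0)+\|\boldsymbol\omega_\perp(0)\|\le\varepsilon_0$ and $\|\dot{\boldsymbol\xi}\|\le\varepsilon_0$, then (6) holds, with $|\tau|\le\varepsilon$ and $|\omega_3-\varpi|\le\varepsilon$ for all $t\ge0$.*

**PROOF.** (i) Let $\mathbf l=\mathbf R[\mathbf e_1\ \mathbf e_2]\mathbf D\boldsymbol\omega_\perp$ and $W=\mathbf l^{\mathsf T}(\mathbf n\times\mathbf r)$. By (4), the derivative of $\mathbf l+j_3\omega_3\mathbf r$ is $\boldsymbol\Gamma+\tau\mathbf r$. Therefore

$$
\dot W=\mu\sin^2\varphi-j_3\omega_3\,\dot{\mathbf r}^{\mathsf T}(\mathbf n\times\mathbf r)+\boldsymbol\omega_\perp^{\mathsf T}\mathbf D\boldsymbol\omega_\perp\cos\varphi .
$$

Suppose that $\varphi\le\theta$ for all time. Since $\|\dot{\mathbf r}\|=\|\boldsymbol\omega_\perp\|$, the hypothesis gives $\dot W\ge c(\sin^2\varphi+\|\boldsymbol\omega_\perp\|^2)$. As $W(0)=0$ and $\varphi(0)>0$, we have $W>0$ for $t>0$. Since $W\le j_{\max}\|\boldsymbol\omega_\perp\|$, it follows that $\dot W\ge cW^2$, so $W$ escapes in finite time. This is impossible by (7), because $\omega_3$ and $\boldsymbol\Gamma$ are bounded.

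(ii) See Appendix C. ∎

**Remark 2.** As $\theta\to0$, and for a fixed thrust level, the two bounds are the sleeping-top speeds $2\sqrt{\mu j_{\min}}/j_3$ and $2\sqrt{\mu j_{\max}}/j_3$. They merge as the asymmetry vanishes, although at exact symmetry no finite speed suffices.

Take $\sigma=0$. A compact lunar lander with radii of gyration near 1.5 m, $\ell=1$ m and $\|\boldsymbol\xi\|=2$ m/s² needs about 1.9 rad/s. A slender booster with transverse and axial radii of gyration of 2.3 m and 0.2 m, $\ell=4$ m and $\|\boldsymbol\xi\|=15$ m/s² needs about 900 rad/s. For the booster, the limitation remains in practice.

## 5 Application to Autonomous Rocket Landing

Let $\mathcal S$ be any safe set, for instance the unsmoothed glideslope cone, and let $\mathbf p_L\in\mathcal S$ be the landing site. Fix the initial position, velocity and command. A *point-mass landing* is a command on $[0,T_f]$ for which the solution of $\ddot{\mathbf p}=g\mathbf e_3-\boldsymbol\xi$ stays in $\mathcal S$ and reaches $\mathbf p_L$ with zero velocity at $T_f$. It may be generated online by optimal guidance, a CBF filter or a path governor.

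**Theorem 4.** *Let $J_1\ne J_2$, and let $\theta\in(0,\pi/2)$ be any gimbal angle limit. Take the roll law and the open set $\mathcal X$ of Theorem 1(i) for $\sigma=0$, and apply $\mathbf u=-m\mathbf R^{\mathsf T}\boldsymbol\xi$. For initial conditions in $\mathcal X$:*

*(i) The center of mass of (1) reproduces every point-mass landing exactly, with gimbal angle at most $\theta$ and uniformly bounded $\boldsymbol\omega$ and $\tau$. If the final thrust points straight up, the tilt at touchdown is at most $\theta$.*

*(ii) Consider the safe landings of (1) that respect the gimbal limit and for which $-\mathbf R\mathbf u/m$ is a command with the given initial value. Their infimal main-engine impulse $\int\|\mathbf u\|\,dt$ equals that of the point-mass landings.*

*For landings with $\|\dot{\mathbf n}\|\le\bar\nu$, statement (i) and estimate (6) hold from any prescribed compact set with $\varphi<\theta$, with the roll law and the constant $\bar\nu$ of Theorem 1(ii).*

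**PROOF.** Extend the command as a constant after $T_f$. Lemma 1 gives (2), and Theorem 1 bounds $\varphi$, $\boldsymbol\omega$ and $\tau$. Since $\varphi$ is the gimbal angle, this proves (i) and the last statement. By (i), each point-mass landing yields a landing of (1) with the same impulse. The converse follows from the first equation in (1), which proves (ii). ∎

**Remark 3.** The roll law does not depend on $\mathcal S$ or on the guidance law, and the attitude does not enter (2). A path governor built on (2) therefore needs no counterpart of the attitude condition in [12, Theorem 2]. It must, however, keep its command in $\mathcal U$ and within the rate bound, which the governor of [12] does not enforce.

## 6 Conclusions

For a rigid rocket with a roll actuator and thrust applied on a principal axis, the center of mass can be flown indefinitely as a point mass, in the sense of Corollary 1, exactly when the two transverse moments of inertia differ. Any asymmetry gives the roll torque authority over the unstable zero dynamics. With axial symmetry, no point of the axis other than the Huygens center can be flown in this way.

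The results concern an ideal model. They do not cover varying mass properties, aerodynamic loads, gimbal rate limits, or the propellant spent on roll. Theorem 2 concerns an unlimited horizon and does not exclude finite maneuvers of symmetric vehicles. The least roll effort needed for fast commands remains open.

## Appendix A. Proof of Lemma 2

Let $q(\psi)$ be the bracket in (9), and suppose that $\|\mathbf a\|\|\mathbf w\|+\|\mathbf b\|\|\mathbf f\|>0$. We first show that $q$ takes a negative value on $\mathbb R$.

*Exponents.* Let $\mathbf B=-\mathbf D^{-1}\mathbf A^{\mathsf T}\mathbf D$ and $\mathbf v=\mathbf D^{-1}\mathbf b$. Transposing the second term of $q$ gives

$$
q(\psi)=\mathbf a^{\mathsf T}e^{\psi\mathbf K}e^{\psi\mathbf A}\mathbf w+\mathbf f^{\mathsf T}e^{\psi\mathbf K}e^{\psi\mathbf B}\mathbf v .
$$

Since $\mathbf A^2=\mathbf B^2=-\alpha\beta\mathbf I$, we have $e^{\psi\mathbf A}=\chi_0\mathbf I+\chi_1\mathbf A$ and $e^{\psi\mathbf B}=\chi_0\mathbf I+\chi_1\mathbf B$. Here $\chi_0,\chi_1$ are the standard independent solutions of $\chi''=-\alpha\beta\chi$. Identify $\mathbb R^2$ with $\mathbb C$, and read products of vectors as complex products. Then

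$$
q=\mathrm{Re}\big[e^{\mathrm i\psi}(\zeta_0\chi_0+\zeta_1\chi_1)\big],\qquad
\zeta_0=\mathbf w\,\bar{\mathbf a}+\mathbf v\,\bar{\mathbf f},\qquad
\zeta_1=(\mathbf A\mathbf w)\,\bar{\mathbf a}+(\mathbf B\mathbf v)\,\bar{\mathbf f}.
$$

The function in brackets has exponents $\mathrm i\pm\sqrt{-\alpha\beta}$, and its conjugate has exponents $-\mathrm i\pm\sqrt{-\alpha\beta}$. By regularity,

$$
1-\alpha\beta=\frac{j_3(j_1+j_2-j_3)}{j_1j_2}\ne0 .
$$

Hence the two sets of exponents are disjoint and contain no real number. In particular, $q\equiv0$ only if $\zeta_0=\zeta_1=0$.

*Nondegeneracy.* Suppose that $\zeta_0=\zeta_1=0$. The first equality gives $\|\mathbf a\|\|\mathbf w\|=\|\mathbf v\|\|\mathbf f\|$, so all four vectors are nonzero. Thus $\mathbf b=\kappa\mathbf w$ for a real $\kappa\neq0$, and the complex determinant $\mathbf w\,(\mathbf B\mathbf v)-\mathbf v\,(\mathbf A\mathbf w)$ vanishes. However,

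$$
\mathbf v=\kappa\Big(\frac{w_1}{j_1}+\mathrm i\frac{w_2}{j_2}\Big),\qquad
\mathbf B\mathbf v=\kappa\Big(\frac{\beta w_2}{j_1}-\mathrm i\frac{\alpha w_1}{j_2}\Big),\qquad
\mathbf A\mathbf w=\alpha w_2-\mathrm i\beta w_1 .
$$

The imaginary part of the determinant is therefore

$$
\kappa\Big(\frac\beta{j_1}-\frac\alpha{j_2}\Big)\|\mathbf w\|^2=\kappa\,\frac{J_1-J_2}{j_1j_2}\,\|\mathbf w\|^2\ne0,
$$

a contradiction. Hence $q\not\equiv0$.

*Sign.* Collecting the dominant terms as $\psi\to+\infty$ gives $q=\psi^ke^{\lambda\psi}(T(\psi)+o(1))$. Here $k\in\{0,1\}$, $\lambda$ is real, and $T$ is a nonzero trigonometric sum without a constant term. Such a sum is almost periodic with zero mean, so $\liminf T<0$. Thus $q$ takes negative values.

*Uniformity.* Consider the functions

$$
\vartheta\,\mathbf a^{\mathsf T}\mathbf P(\psi)\mathbf w+(1-\vartheta)\,\mathbf b^{\mathsf T}\mathbf Q(\psi)\mathbf f,
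$$

with unit vectors $\mathbf a,\mathbf w,\mathbf f$, with $\mathbf b=\pm\mathbf w$, and with $\vartheta\in[0,1]$. These parameters form a compact set. At each of its points some $\psi$ gives a negative value, and the same $\psi$ works in a neighborhood. A finite subcover yields $\Psi$. The minimum over $\Psi$ is continuous and negative, hence at most $-c_0$ for some $c_0>0$.

For general data, $q/(\|\mathbf a\|\|\mathbf w\|+\|\mathbf b\|\|\mathbf f\|)$ has the above form, which proves (9). If this denominator vanishes, both sides of (9) are zero. ∎

## Appendix B. Proof of Theorem 2

Suppose that some roll law and initial condition ensure (5) for all commands in the stated class. With $j=j_1=j_2\ne0$, equation (4) gives

$$
j\dot{\boldsymbol\Omega}+j_3\omega_3\dot{\mathbf r}=\boldsymbol\Gamma . \tag{13}
$$

In particular, $\|\ddot{\mathbf r}\|\le C$. Since $\boldsymbol\Omega^{\mathsf T}\dot{\mathbf r}=0$, the derivative of $j\|\boldsymbol\Omega\|^2/(2m\ell)$ is $-\boldsymbol\xi^{\mathsf T}\dot{\mathbf r}$, whatever the roll torque.

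Fix a closed ball in $\mathcal U$ with center $\mathbf c_1$ and radius $3\rho$. For $\|\mathbf c-\mathbf c_1\|\le\rho$, let $\hat{\mathbf c}=\mathbf c/\|\mathbf c\|$ and define

$$
\mathbf q_{\mathbf c}=\boldsymbol\xi-\mathbf c+\rho\mathbf r,\qquad
H_{\mathbf c}=\frac{j\|\boldsymbol\Omega\|^2}{2m\ell}+\mathbf c^{\mathsf T}\mathbf r+\frac{\|\mathbf q_{\mathbf c}\|^2}{2\rho}.
$$

The function $H_{\mathbf c}$ is bounded, by (5). Using $\mathbf r^{\mathsf T}\dot{\mathbf r}=0$, we obtain

$$
\dot H_{\mathbf c}=\mathbf q_{\mathbf c}^{\mathsf T}\dot{\boldsymbol\xi}/\rho . \tag{14}
$$

Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. A *move* by $\boldsymbol\Delta$ in time $T$ is $\boldsymbol\xi(t_0+t)=\boldsymbol\xi(t_0)+\chi(t/T)\boldsymbol\Delta$. For fixed $T$, it respects the derivative bounds if $\boldsymbol\Delta$ is small enough. We construct the command from successive moves, each chosen from the state at its start. This is well defined because the roll law is causal.

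*Step 1: extracting energy.* Let $\eta\in(0,1]$. We claim that, after any finite sequence of moves, the command can be continued without increasing $H_{\mathbf c}$ until

$$
\|\mathbf q_{\mathbf c}\|+\|\boldsymbol\Omega\|+\|\mathbf r-\hat{\mathbf c}\|\le C\sqrt\eta, \tag{15}
$$

with $C$ independent of $\eta$ and $\mathbf c$.

Use intervals of length $\eta/(4\rho\bar\omega)$ and a fixed admissible step size $\epsilon\in(0,\eta/4]$. If $\|\mathbf q_{\mathbf c}\|\ge\eta$ at the start of an interval, move by $-\epsilon\,\mathbf q_{\mathbf c}/\|\mathbf q_{\mathbf c}\|$. Otherwise, hold $\boldsymbol\xi$ constant. Each move follows the segment from $\boldsymbol\xi$ to $\mathbf c-\rho\mathbf r\in\mathcal U$, so the command stays in $\mathcal U$.

Within an interval, $\mathbf q_{\mathbf c}$ changes by at most $\eta/2$. By (14), each move lowers $H_{\mathbf c}$ by at least $\epsilon\eta/(2\rho)$. Hence there are only finitely many moves.

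After the last one, $\boldsymbol\xi$ is constant and $\|\mathbf q_{\mathbf c}\|\le2\eta$, so $\mathbf r$ remains in a ball of radius $2\eta/\rho$. Taylor's formula over a time $\sqrt\eta$, with $\|\ddot{\mathbf r}\|\le C$, gives $\|\boldsymbol\Omega\|=\|\dot{\mathbf r}\|\le C\sqrt\eta$. Since $\boldsymbol\Gamma$ varies by at most $C\eta$, integrating (13) over a unit interval gives $\|\boldsymbol\Gamma\|\le C\sqrt\eta$. As $\varphi\le\theta<\pi$, this implies $\|\mathbf r-\mathbf n\|\le C\sqrt\eta$. Finally,

$$
\mathbf c=\boldsymbol\xi+\rho\mathbf r-\mathbf q_{\mathbf c}=(\|\boldsymbol\xi\|+\rho)\mathbf r+O(\sqrt\eta),
$$

which proves (15). By causality, the command can be redefined after a time at which (15) holds.

*Step 2: creating a deficit.* Apply Step 1 with $\mathbf c_1$. Then move by a nonzero $\boldsymbol\Delta\perp\mathbf c_1$, with $\|\boldsymbol\Delta\|\le\rho$, in a time $T\le1$, and set $\mathbf c_2=\mathbf c_1+\boldsymbol\Delta$. We choose $T$ first, then an admissible $\boldsymbol\Delta$, and then $\eta$ with $\sqrt\eta\le T\|\boldsymbol\Delta\|$. The constants below do not depend on these choices.

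Let $\Omega^*$ be the maximum of $\|\boldsymbol\Omega\|$ during the move. By (13) and (15),

$$
|j|\,\tfrac{d}{dt}\|\boldsymbol\Omega\|\le\|\boldsymbol\Gamma\|\le C(\|\boldsymbol\Delta\|+T\Omega^*).
$$

For small $T$, it follows that $\Omega^*\le CT\|\boldsymbol\Delta\|$. At the end of the move, therefore,

$$
\|\boldsymbol\Omega\|+\|\mathbf q_{\mathbf c_2}\|+\|\mathbf r-\hat{\mathbf c}_1\|\le CT\|\boldsymbol\Delta\|.
$$

Since $\mathbf c_2^{\mathsf T}\mathbf r=\mathbf c_1^{\mathsf T}\mathbf r+\boldsymbol\Delta^{\mathsf T}(\mathbf r-\hat{\mathbf c}_1)$ and $\|\boldsymbol\Delta\|\le\|\mathbf c_1\|$, we obtain

$$
H_{\mathbf c_2}\le\|\mathbf c_1\|+CT\|\boldsymbol\Delta\|^2,\qquad
\|\mathbf c_2\|\ge\|\mathbf c_1\|+\frac{\|\boldsymbol\Delta\|^2}{3\|\mathbf c_1\|}.
$$

For small $T$, this gives $H_{\mathbf c_2}\le\|\mathbf c_2\|-\delta$ for some $\delta>0$.

*Step 3: contradiction.* Apply Step 1 with $\mathbf c_2$ and a tolerance $\eta'$. The function $H_{\mathbf c_2}$ does not increase, while (15) gives $H_{\mathbf c_2}\ge\|\mathbf c_2\|-C\eta'$. This is impossible for $\eta'<\delta/C$. ∎

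## Appendix C. Proof of Theorem 3(ii)

Let $\mathbf y=(\mathbf R^{\mathsf T}\mathbf n)_\perp$ and $\mathbf x=(\mathbf y,\boldsymbol\omega_\perp)$. The kinematics and (7) give

$$
\dot{\mathbf y}=-\omega_3\mathbf K\mathbf y+\cos\varphi\,\mathbf K\boldsymbol\omega_\perp+(\mathbf R^{\mathsf T}\dot{\mathbf n})_\perp,\qquad
\dot{\boldsymbol\omega}_\perp=\omega_3\mathbf A\boldsymbol\omega_\perp-\mu\mathbf D^{-1}\mathbf K\mathbf y .
$$

For $\varphi<\pi/2$, these equations take the form

$$
\dot{\mathbf x}=(\mathbf F+\omega_3\mathbf G)\mathbf x+O(\|\mathbf x\|^3+\|\dot{\mathbf n}\|),\qquad
\mathbf F=\begin{bmatrix}\mathbf 0&\mathbf K\\-\mu\mathbf D^{-1}\mathbf K&\mathbf 0\end{bmatrix},\quad
\mathbf G=\begin{bmatrix}-\mathbf K&\mathbf 0\\\mathbf 0&\mathbf A\end{bmatrix}. \tag{16}
$$

Fix $\mu\in[\mu_{\min},\mu_{\max}]$, and let $\mathbf N=\mathbf F+\varpi\mathbf G$.

*Recurrence.* Let $k_i=\mu+(j_i-j_3)\varpi^2>0$ and $\kappa=(j_1+j_2-j_3)\varpi$. Eliminating $\boldsymbol\omega_\perp$ from $\dot{\mathbf x}=\mathbf N\mathbf x$ gives

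$$
j_2\ddot y_1-\kappa\dot y_2-k_1y_1=0,\qquad j_1\ddot y_2+\kappa\dot y_1-k_2y_2=0 .
$$

The eigenvalues of $\mathbf N$ thus solve

$$
j_1j_2\lambda^4+(\kappa^2-j_1k_1-j_2k_2)\lambda^2+k_1k_2=0.
$$

The hypothesis $j_3^2\varpi^2>4\mu j_i$ gives $j_ik_i<(j_i-j_3/2)^2\varpi^2$, so $\sqrt{j_1k_1}+\sqrt{j_2k_2}<\kappa$. Hence the two roots $\lambda^2$ are negative and distinct. It follows that $e^{t\mathbf N}$ returns arbitrarily close to $\mathbf I$ at arbitrarily large times.

*Small modulations.* A *maneuver* is a smooth function $v$ with compact support in some interval $(0,T)$, such that $|v|\le\varepsilon$ and $j_3|\dot v|\le\varepsilon/2$. Let $\boldsymbol\Phi_v$ be the transition matrix of $\dot{\mathbf x}=(\mathbf N+v\mathbf G)\mathbf x$ over $[0,T]$. The closure $\mathcal G$ of these matrices in $\mathrm{GL}(4,\mathbb R)$ is a semigroup. It contains $e^{t\mathbf N}$ for $t>0$ and, by recurrence, for all real $t$.

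For any smooth $v$ with compact support in $(0,T)$, the function $v/k$ is a maneuver for large $k$, and

$$
e^{-T\mathbf N}\boldsymbol\Phi_{v/k}=\mathbf I+\mathbf X/k+O(k^{-2}),\qquad
\mathbf X=\int_0^Tv(t)\,e^{-t\mathbf N}\mathbf Ge^{t\mathbf N}dt .
$$

Taking $k$-th powers shows that $e^{\mathbf X}\in\mathcal G$. Now let $T\to0$, with $v$ of constant sign and integral $\psi$. This gives $e^{\psi\mathbf G}\in\mathcal G$ for every real $\psi$. By the Lie product formula, $e^{t\mathbf F}\in\mathcal G$ as well. Thus $\mathcal G$ contains $e^{-\psi\mathbf G}e^{t\mathbf F}e^{\psi\mathbf G}$, which, with $\mathbf x=(\mathbf y,\mathbf w)$, is the flow of

$$
\dot{\mathbf y}=\mathbf K\mathbf P(\psi)\mathbf w,\qquad\dot{\mathbf w}=-\mu\mathbf Q(\psi)\mathbf K\mathbf y . \tag{17}
$$

*Contraction.* Let $s=\|\mathbf y\|$, $z=\|\mathbf w\|$ and $V=s^2-sz+z^2$. For any $\mathbf x$, the function $V$ attains its minimum on the closure of $\mathcal G\mathbf x$, a set invariant under $\mathcal G$.

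Suppose that the minimizer is nonzero, and write it as $(s\hat{\mathbf y},z\hat{\mathbf w})$ with unit vectors. The smooth function

$$
\|\mathbf y\|^2-(\hat{\mathbf y}^{\mathsf T}\mathbf y)(\hat{\mathbf w}^{\mathsf T}\mathbf w)+\|\mathbf w\|^2
$$

bounds $V$ from above and agrees with it at the minimizer. Its derivative there along (17) is the bracket in (9), with $\mathbf a=V_s\mathbf K^{\mathsf T}\hat{\mathbf y}$, $\mathbf b=V_z\hat{\mathbf w}$ and $\mathbf f=-\mu\mathbf K\mathbf y$. The control point is regular, because $j_3\le j_{\min}$. By Lemma 2 and (10), this derivative is negative for some $\psi$, which contradicts minimality.

Hence, for every $\mu$ and every unit vector $\mathbf x$, some maneuver satisfies $\|\boldsymbol\Phi_v\mathbf x\|<1/4$. This condition is open in $(\mu,\mathbf x)$. By compactness, a finite library of maneuvers suffices.

*Roll law.* At $t=0$ and at the end of each maneuver, select from the library the $v$ that minimizes $\|\boldsymbol\Phi_v\mathbf x\|$ for the current $(\mu,\mathbf x)$. Impose $\omega_3=\varpi+v$ through (7).

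Let $\mathbf x_k$ be the state at the start of the $k$-th maneuver, and let $\nu_k\le\varepsilon_0/\xi_{\min}$ be the supremum of $\|\dot{\mathbf n}\|$ during it. In one maneuver, $\mu$ changes by at most $C\varepsilon_0$. For small $\mathbf x_k$ and $\varepsilon_0$, Gronwall's inequality applied to (16) gives $\|\mathbf x(t)\|\le C(\|\mathbf x_k\|+\nu_k)$ and

$$
\|\mathbf x_{k+1}\|\le\big(\tfrac14+C\varepsilon_0+C\|\mathbf x_k\|^2\big)\|\mathbf x_k\|+C\nu_k\le\tfrac12\|\mathbf x_k\|+C\nu_k .
$$

By induction, $\|\mathbf x(t)\|\le C\varepsilon_0$ for all $t$. For small $\varepsilon_0$, this keeps $\varphi<\pi/2$ and, by (7), $|\tau|\le\varepsilon$. Since the maneuvers have finitely many durations, the recursion implies (6). ∎
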